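# Near-quadratic algorithms and conditional hardness for the dynamic robust 1-center location problems on tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the robust 1-center location problems on a tree with $n$ vertices whose vertex weights and positive edge lengths are linear functions of a common parameter. Under the minmax regret criterion, Seyyedi Ghomi and Baroughi gave the running times $O(n^3)$ for the vertex problem and $O(n^5)$ for the absolute problem. We reduce them to $O(n^2\log n)$ and $O(n^2 2^{\alpha(n)}\log n)$, where $\alpha$ is the inverse Ackermann function. Under the minmax criterion we solve both problems in $O(n\log n)$ time. The algorithms are deterministic and run on a real RAM. For the absolute problems we assume that the weights are never all negative at the same time. We also prove that an $O(n^{2-\delta})$ time word RAM algorithm for either regret problem, with $0<\delta\le1$, would decide the satisfiability of CNF formulas with $N$ variables and polynomially many clauses of unbounded width in $2^{(1-\delta/2)N+o(N)}$ time.

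**Keywords** Minmax regret · Robust optimization · Center problem · Parametric search · Conditional lower bound

**Mathematics Subject Classification** 90B80 · 90C17 · 68Q25

## 1 Introduction

The 1-center location problem asks for a point of a network whose largest weighted distance to a client is as small as possible. On trees, Kariv and Hakimi (1979) solved it in $O(n\log n)$ time and Megiddo (1983a) in linear time. When demands and travel times are uncertain, one may minimize either the worst cost or the worst regret. The regret is the excess of the cost over the optimum of the realized scenario.

For trees with interval weights and interval lengths, Averbakh and Berman (2000) found a minmax regret center in $O(n^6)$ time, and Burkard and Dollani (2002) improved this to $O(n^3\log n)$. Bhattacharya et al. (2015) obtained faster algorithms when only the weights are uncertain. These methods use the fact that the data vary independently. In the dynamic model, all data depend on one parameter $t$. Median problems of this kind were studied by Erkut and Tansel (1992) and by Vairaktarakis and Kouvelis (1999).

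The closest earlier work is that of Seyyedi Ghomi and Baroughi (2022), who introduced the dynamic robust 1-center problems on trees. We know of no later improvement of their bounds. Table 1 compares them with ours.

**Table 1** Running times. Our bounds for the absolute problems assume that at every $t$ some weight is nonnegative

| Problem | Seyyedi Ghomi and Baroughi (2022) | This paper |
|---|---|---|
| Vertex, minmax | $O(n^2\log n)$ | $O(n\log n)$ |
| Absolute, minmax | $O(n^3)$ | $O(n\log n)$ |
| Vertex, minmax regret | $O(n^3)$ | $O(n^2\log n)$ |
| Absolute, minmax regret | $O(n^5)$ | $O(n^22^{\alpha(n)}\log n)$ |

The algorithms combine the centroid search of Kariv and Hakimi (1979) with the prune-and-search and parametric search techniques of Megiddo (1983a, b).

We then show that lowering the exponent 2 for either regret problem would give an exponential speedup for satisfiability. This holds even on caterpillars with positive weights. The source of hardness needs some care. Alman and Vassilevska Williams (2026) solved 3SUM in truly subquadratic time, and the Exponential Time Hypothesis, which concerns clauses of bounded width, is reported to be false (see the account in Fischer 2026b). We use neither the 3SUM hypothesis nor any form of the Exponential Time Hypothesis. Our reduction starts from formulas with $N$ variables and up to $2^{o(N/\log N)}$ clauses of unbounded width. We know of no $O((2-\epsilon)^N)$ time algorithm for such formulas.

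The reduction passes through covering a grid by lines. Planar covering problems were used for hardness proofs by Gajentaan and Overmars (1995), and Fischer (2026a) has re-examined their hardness beyond 3SUM. Our Lemma 6.1 belongs to this line of work, and we claim no priority for it. It encodes assignments by residues, an idea that goes back to Stockmeyer and Meyer (1973). The new step is the simulation of the covering problem by a tree with linear data.

Section 2 states the problems and the basic tools. Section 3 treats the minmax criterion. Sections 4 and 5 solve the vertex and absolute regret problems. Section 6 gives the reduction, and Sect. 7 concludes the paper.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $V=\{v_1,\dots,v_n\}$, $n\ge2$, and let $t\in[l,u]$. Vertex $v_i$ has a linear weight $w_i(t)$, which may be negative. Edge $e$ has a linear length $l_e(t)$, which is positive on $[l,u]$. As in Seyyedi Ghomi and Baroughi (2022), a point of an edge divides that edge in a ratio that does not depend on $t$. Hence the distance $d^t(x,y)$ is linear in $t$. One traversal of $T$ gives all functions $d^t(x,v_i)$ for a fixed $x$.

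Let $X=V$ for the vertex problems and $X=T$ for the absolute problems. Put
$$f(x,t)=\max_{i} w_i(t)\,d^t(x,v_i),\qquad f^*_X(t)=\min_{y\in X}f(y,t).$$
For a continuous function $\varphi$ on $[l,u]$, consider
$$\min_{x\in X}F(x),\qquad F(x)=\max_{t\in[l,u]}\bigl(f(x,t)-\varphi(t)\bigr).\tag{1}$$
The minmax criterion is the case $\varphi=0$, and the minmax regret criterion is the case $\varphi=f_X^*$.

For the absolute problems only, we make the following assumption.

**(A)** For every $t\in[l,u]$, at least one weight $w_i(t)$ is nonnegative.

The earlier $O(n^5)$ algorithm also needs a sign condition, since it rests on Lemma 2.2 below. Write $w_i^+=\max\{w_i,0\}$. If $x$ is a vertex, or if (A) holds, then some term in the definition of $f(x,t)$ is nonnegative. Therefore
$$f(x,t)=\max_i w_i^+(t)\,d^t(x,v_i)\qquad(x\in X).\tag{2}$$

We use the usual real RAM for algebraic curves. A first-order formula over the reals of bounded size, with $O(1)$ known parameters, is decided in constant time. If it has one free variable, the $O(1)$ intervals that it defines are found in constant time. Every number computed below is algebraic of bounded degree in $O(1)$ input numbers and path sums. Thus, for integer data with $O(\log n)$ bits, our time bounds also hold on a word RAM.

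A *piece* of an upper envelope is a maximal nondegenerate interval on which, except at finitely many points, the same function attains the maximum. Ties are broken by the smallest index. Let $\lambda_s(m)$ be the maximum length of a sequence over $m$ symbols that has no two equal neighbors and no alternating subsequence of length $s+2$.

**Lemma 2.1** (Sharir and Agarwal 1995) *We have $\lambda_2(m)=2m-1$ and $\lambda_4(m)=O(m2^{\alpha(m)})$. The upper envelope of $m$ polynomials of degree at most two has at most $2m-1$ pieces and can be constructed in $O(m\log m)$ time.*

**Lemma 2.2** (Dearing and Francis 1974) *On a tree with fixed nonnegative weights and fixed lengths, the absolute 1-center value is the maximum of $w_iw_jd(v_i,v_j)/(w_i+w_j)$ over all pairs with $w_i,w_j>0$. It is zero if there is no such pair.*

An *evaluation* of $F$ at $x$ returns $F(x)$ and a value of $t$ attaining the maximum in (1).

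**Lemma 2.3** *With $O(\log n)$ evaluations of $F$ at vertices and $O(n\log n)$ additional time, one can find a minimizer of (1) or an edge containing one.*

*Proof* Evaluate $F$ at a vertex $c$. By (2), a scan of the vertices gives $i$ and $t$ with $F(c)=w_i^+(t)d^t(c,v_i)-\varphi(t)$. If the path from $x\in X$ to $v_i$ contains $c$, then
$$F(x)\ge w_i^+(t)d^t(x,v_i)-\varphi(t)\ge F(c).$$

Maintain a subtree $T'$ that contains a minimizer, starting with $T'=T$, and take $c$ to be a centroid of $T'$. If $v_i=c$, then $c$ is optimal. Otherwise let $C$ be the component of $T-c$ containing $v_i$. If $C$ misses $T'$, then $c$ is again optimal. If not, replace $T'$ by $(T'\cap C)\cup\{c\}$, which still contains a minimizer. A subtree with $k\ge3$ vertices is replaced by one with at most $\lfloor k/2\rfloor+1$ vertices. After $O(\log n)$ steps, at most one edge remains. □

## 3 Dynamic robust 1-center location problems with minmax criterion

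We first describe a search on one edge. It is stated for a general $\varphi$ because it is used again in Sect. 5. Suppose that $[l,u]$ is divided into closed intervals $J$, on each of which $\varphi$ is a known rational function of bounded degree. We call these intervals the pieces of $\varphi$.

Identify the edge with $[0,1]$, and put $q_i(\theta,t)=w_i(t)d^t(\theta,v_i)$. This polynomial has degree at most one in $\theta$ and at most two in $t$. We maintain an open interval $\Theta$, initially $(0,1)$, whose closure contains all minimizers of $F$ on the edge.

An *oracle call* at $\theta\in\Theta$ finds $i$ and $t$ with $F(\theta)=q_i(\theta,t)-\varphi(t)$. The affine function $q_i(\cdot,t)-\varphi(t)$ is a lower bound for $F$ that is attained at $\theta$. If its slope is zero, then $\theta$ is optimal and we stop. If the slope is positive, $\theta$ becomes the right end of $\Theta$. If it is negative, $\theta$ becomes the left end.

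A *test* is a first-order formula of bounded size in the variable $\theta$, with $O(1)$ known parameters. Its truth value changes at $O(1)$ points. To *resolve* a batch of $M$ tests, collect these points and repeatedly call the oracle at the median of those still in $\Theta$. This takes $O(M)$ time and $O(\log (M+1))$ calls. Afterwards, each test has a constant truth value on $\Theta$.

For an index $i$ and a piece $J$, define the continuous function
$$\psi_{i,J}(\theta)=\max_{t\in J}\bigl(q_i(\theta,t)-\varphi(t)\bigr).$$
Its graph is described by a formula of bounded size.

**Lemma 3.1** *Suppose that $F$ equals the maximum of $m\ge2$ given functions $\psi_{i,J}$ on $\Theta$. Then a minimizer on the edge can be found in $O(m\log m)$ time.*

*Proof* The given list supports an oracle call in $O(m)$ time. Arrange its functions in disjoint pairs and resolve the tests $\psi\ge\psi'$, one for each pair. This costs $O(m\log m)$ time. One member of each pair is now dominated throughout $\Theta$, and we delete it. By continuity, the maximum of the remaining $\lceil m/2\rceil$ functions equals $F$ on the closure of $\Theta$. Repeat until one function remains, and minimize it on the closure of $\Theta$. The costs decrease geometrically. □

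**Theorem 3.2** *Under the minmax criterion, the vertex problem can be solved in $O(n\log n)$ time. Under (A), so can the absolute problem.*

*Proof* Here $\varphi=0$. An evaluation maximizes $n$ quadratic polynomials separately and takes $O(n)$ time. Apply Lemma 2.3, and suppose that it returns an edge. For the vertex problem, compare its endpoints. For the absolute problem, apply Lemma 3.1 to the $n$ functions $\psi_{i,[l,u]}$. □

## 4 Dynamic robust vertex 1-center location problem with minmax regret criterion

For $X=V$, the maximum regret is
$$F(x)=\max_{y\in V}\ \max_{t\in[l,u]}\bigl(f(x,t)-f(y,t)\bigr).\tag{3}$$
The earlier algorithm computes the inner maximum for all pairs $x,y$. Lemma 2.3 shows that $O(\log n)$ choices of $x$ suffice.

**Algorithm 1**

1. Construct the envelope $f(y,\cdot)$ for every $y\in V$.
2. Run the search of Lemma 2.3, evaluating $F$ by (3).
3. If the search returns an edge, choose its better endpoint.

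**Theorem 4.1** *The dynamic robust vertex 1-center location problem under the minmax regret criterion can be solved in $O(n^2\log n)$ time, for weights of arbitrary sign.*

*Proof* By Lemma 2.1, Step 1 takes $O(n^2\log n)$ time and each envelope has $O(n)$ pieces. For given $x$ and $y$, merge the two sorted lists of breakpoints. On each resulting interval, $f(x,t)-f(y,t)$ is a polynomial of degree at most two. Its maximum is attained at an endpoint or at an interior stationary point. Thus the inner maximum in (3) takes $O(n)$ time, and an evaluation takes $O(n^2)$ time. Lemma 2.3 completes the proof. □

## 5 Dynamic robust absolute 1-center location problem with minmax regret criterion

Throughout this section we assume (A). We construct $f_T^*$ once and then search on a single edge.

**Lemma 5.1** *The function $f_T^*$ has $K=O(n^22^{\alpha(n)})$ pieces, each rational of bounded degree. It can be constructed in $O(n^22^{\alpha(n)}\log n)$ time.*

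*Proof* For a pair $p=\{i,j\}$, let $I_p$ be the possibly empty subinterval of $[l,u]$ on which both weights are positive. Put
$$\varphi_p(t)=\frac{w_i(t)w_j(t)d^t(v_i,v_j)}{w_i(t)+w_j(t)}\quad(t\in I_p),$$
and put $\varphi_p(t)=0$ elsewhere. This function is continuous, because $0<\varphi_p\le\min\{w_i,w_j\}\,d^t(v_i,v_j)$ on $I_p$. By (2) and Lemma 2.2, $f_T^*=\max_p\varphi_p$.

Consider the envelope of any $m$ of these functions, and label its positive pieces by their pairs. Suppose that two labels $p,p'$ alternate six times, at times $t_1<\dots<t_6$, starting with $p$. Then $[t_1,t_5]\subseteq I_p$ and $[t_2,t_6]\subseteq I_{p'}$.

The two functions are not identical on $I_p\cap I_{p'}$, since both labels occur there. Clearing denominators gives a nonzero polynomial of degree at most four, so they agree at no more than four points of $I_p\cap I_{p'}$. We may choose the $t_k$ within their pieces so as to avoid these points. The sign of $\varphi_p-\varphi_{p'}$ then alternates strictly, which gives five zeros in $[t_1,t_6]$. At each of these zeros at least one of the functions is positive, and hence both are. This is a contradiction.

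Two consecutive labels cannot be equal, because each $I_p$ is an interval. Hence there are at most $\lambda_4(m)$ positive pieces and at most $\lambda_4(m)+1$ zero pieces. Two envelopes can be merged in time linear in their sizes. Divide and conquer over the $\binom n2$ pairs therefore gives the stated bounds, since $\alpha(n^2)\le\alpha(n)+O(1)$. □

Now take $\varphi=f_T^*$. To evaluate $F$ at a point $x$, construct $f(x,\cdot)$ and merge its breakpoints with those of $\varphi$. This takes $O(K+n\log n)$ time, and it also implements the oracle of Sect. 3.

On an edge, $F$ is the maximum of $nK$ functions $\psi_{i,J}$. This list is too long for Lemma 3.1. We shorten it by parametric search with a constant number of batches.

**Lemma 5.2** *With $O(\log n)$ oracle calls and $O(n^2+K)$ additional time, one can either find a minimizer on the edge, or shrink $\Theta$ and find $O(K+n)$ functions $\psi_{i,J}$ whose maximum equals $F$ on $\Theta$.*

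*Proof* A *mark* is a function of $\theta$ that is either a constant, or the smallest or largest real root of $q_i(\theta,\cdot)-q_j(\theta,\cdot)$ for specified $i,j$. A comparison of two marks is a test.

A *description* of a set $G$ of indices consists of marks $l=\tau_0<\dots<\tau_m=u$ and indices $i_1,\dots,i_m$ with the following property. For every $\theta\in\Theta$, the pieces of $\max_{i\in G}q_i(\theta,\cdot)$ are the intervals $[\tau_{j-1},\tau_j]$, with maximizing indices $i_j$. By Lemma 2.1, $m\le2|G|-1$.

Let $k=\lceil n^{1/4}\rceil$. Start with singletons and merge up to $k$ sets at a time. After four levels we have a description of $\{1,\dots,n\}$. At each level we resolve the following batches, for all merges together.

1. Compare all pairs of marks that take part in the same merge. This needs $O(n^2)$ tests. It gives $O(n)$ elementary intervals in total, each with at most $k$ candidate indices.
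2. For each elementary interval and each pair of its candidates, test whether the two polynomials in $t$ are identical. If they are not, determine the number of distinct real roots of their difference. This needs $O(nk^2)$ tests.
3. For each elementary interval, compare these $O(k^2)$ roots with each other and with the ends of the interval. This needs $O(nk^4)$ tests. It divides each elementary interval into $O(k^2)$ subintervals.
4. Compare all pairs of candidates at the midpoint of each subinterval. This needs $O(nk^4)$ tests.

No nonzero difference of two candidates has a root inside a subinterval. The maximizing index of each subinterval is therefore known and is the same for all $\theta\in\Theta$. Joining neighbors with equal indices gives the new descriptions. Every batch has $O(n^2)$ tests.

It remains to locate the $O(n)$ final marks among the breakpoints of $\varphi$. In one batch, compare each mark with up to $n$ breakpoints, evenly spaced by rank in its remaining range. This reduces each range by a factor of $n$. Since $K=O(n^3)$, a constant number of batches suffices.

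The merged order of marks and breakpoints is now constant on $\Theta$. It divides $[l,u]$ into $O(K+n)$ intervals. Each interval lies in one piece $J$ and has one maximizing index $i$. List the corresponding functions $\psi_{i,J}$. Each is at most $F$. For $\theta\in\Theta$, a time attaining $F(\theta)$ lies in one of the intervals, so one listed function equals $F(\theta)$.

We have used $O(1)$ batches of $O(n^2)$ tests, and hence $O(\log n)$ oracle calls. □

**Theorem 5.3** *Under (A), the dynamic robust absolute 1-center location problem under the minmax regret criterion can be solved in $O(n^22^{\alpha(n)}\log n)$ time.*

*Proof* Construct $f_T^*$ by Lemma 5.1. Apply Lemma 2.3 and, if it returns an edge, apply Lemmas 5.2 and 3.1. Together these make $O(\log n)$ evaluations and oracle calls of cost $O(K+n\log n)$ each. They use $O(n^2+(K+n)\log n)$ further time. □

## 6 Hardness of the dynamic minmax regret 1-center location problems

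An instance of **Grid Cover** consists of an integer $U$ and a list of lines $b=\mu a+\nu$, where $U\mu$ and $U\nu$ are integers, $0\le\mu\le U$ and $|\nu|\le U^2$. The grid is *covered* if every $(a,b)\in\{1,\dots,U\}^2$ lies on one of the lines.

**Lemma 6.1** *Let $N$ be sufficiently large. A CNF formula with $N'\le N$ variables and $m$ clauses of width at most $k$ can be transformed into an instance of Grid Cover with $N^2\le U\le2^{N'/2+o(N)}$ and at most $mU2^{O(k\log N)}$ lines. The grid is covered if and only if the formula is unsatisfiable. The transformation takes $mU2^{O(k\log N)}$ time.*

*Proof* Let $\beta=\lceil2\log_2N\rceil$ and $r=\lfloor N'/(2\beta)\rfloor+1$. Add dummy variables and divide the variables into $2r$ blocks of size $\beta$. By the prime number theorem, there are primes
$$2^\beta<P_1<\dots<P_r<Q_1<\dots<Q_r<2^{\beta+1}.$$
Put $U=Q_1\cdots Q_r$. Then $N^2\le U\le2^{(\beta+1)r}=2^{N'/2+o(N)}$.

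A grid point $(a,b)$ defines an assignment. The lowest $\beta$ bits of $a\bmod Q_i$ give block $i$, and those of $b\bmod P_i$ give block $r+i$. By the Chinese remainder theorem, every assignment arises in this way.

Fix a clause. Let $Q$ be the product of the $Q_i$ for which it meets block $i$, and let $P$ be the product of the $P_i$ for which it meets block $r+i$. Then $P$ and $Q$ are coprime, $Q$ divides $U$, $P\le U$, and $P,Q\le2^{(\beta+1)k}$. The value of the clause depends only on $a\bmod Q$ and $b\bmod P$.

The integer $\gamma=Qb-Pa$ determines both residues, namely $a\equiv-P^{-1}\gamma\pmod Q$ and $b\equiv Q^{-1}\gamma\pmod P$. For each integer $\gamma\in[-PU,QU]$, include the line $Qb-Pa=\gamma$ if these residues falsify the clause. These lines have the required form. They cover exactly the grid points that falsify the clause. Doing this for every clause proves the lemma. □

We now turn an instance of Grid Cover into a tree. From here on $U$ is sufficiently large, and asymptotic notation in the construction refers to $U\to\infty$. Put
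$$g=U^{-2},\qquad \sigma=8g,\qquad \varepsilon=U^{-12},\qquad \eta=\frac{\varepsilon}{2U},$$
$$\kappa=\frac{(1-g)^2}{4},\qquad c=2\kappa-g^2,\qquad D=4c+2g,\qquad \Lambda=4D-1.$$
Thus $c=\frac12-o(1)$, $D=2-o(1)$ and $\Lambda=7-o(1)$. The parameter interval is $[l,u]=[-\frac12,\sigma(U+1)]$, so $u=o(1)$. Column $a$ of the grid corresponds to the time $t_a=\sigma a$.

A *band* is a pair $(p,h)$ consisting of a linear function $p(t)$ and a number $h$. We use the following bands:

- $p(t)=\varepsilon(\mu t/\sigma+\nu)$ and $h=\eta$, for each given line;
- $p=0$ and $h=\eta$;
- $p=\varepsilon(j-\frac12)$ and $h=(\varepsilon-\eta)/2$, for $j=1,\dots,U$.

Every band satisfies $\eta\le h\le\varepsilon$, $|p(t)|\le\varepsilon U^3$ on $[l,u]$, and $|p'|\le\varepsilon U^3/8$.

The tree is a caterpillar with spine $x_{-1},x_0,x_1,z_0,z_1,\dots,z_U$. Every spine vertex has weight $1/100$. The spine has constant edge lengths, determined by
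$$d(x_{-1},x_0)=1,\quad d(x_0,x_1)=\frac{\eta^2}{100},\quad d(x_0,z_0)=D-\frac18,\quad d(z_{b-1},z_b)=2\varepsilon.$$
The leaves are listed in Table 2. All weights and lengths are linear in $t$ and positive on $[l,u]$.

**Table 2** The leaves. For the leaves of column $a$, we write $s=t-t_a$

| Type | Number | Attached to | Weight | Edge length |
|---|---|---|---|---|
| Band | two per band | $z_0$ | $1+p(t)$ | $1-p(t)+h^2$ |
| Sweep | two per column | $z_U$ | $1+s$ | $1-(1-4g)s-2\varepsilon U$ |
| Query | one per column | $z_0$ | $4+s$ | $\frac18-cs$ |
| Guard | two | $x_{-1}$ | $\Lambda\frac{2u-t}{2u-l}$ | $3$ |

Let $\Pi$ be the path from $z_0$ to $z_U$. Its point at distance $2y$ from $z_0$ has *coordinate* $y\in[0,\varepsilon U]$, so $z_b$ has coordinate $\varepsilon b$.

The idea is as follows. Shortly after time $t_a$, the sweep leaves drive the center along $\Pi$. The band leaves keep its cost above $(1+y)^2$ unless it passes an uncovered grid point. The query leaves turn a drop below this parabola into a larger regret at $x_0$. The guards make this change visible in the optimal solution.

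The weighted distance from the point with coordinate $y$ to a band leaf is
$$(1+p)(1-p+h^2+2y)=(1+y)^2-(y-p)^2+h^2+h^2p.\tag{4}$$
Let $B(t,y)$ be the maximum of (4) over all bands. The band with $p=0$ gives
$$B(t,y)\ge1+2y.\tag{5}$$

**Lemma 6.2** *Let $0\le t-t_a\le U^{-5}$.*

1. *If the grid is covered, then $B(t,y)\ge(1+y)^2$ for all $y\in[0,\varepsilon U]$.*
2. *If $(a,b)$ lies on no line, then $B(t,\varepsilon b)\le(1+\varepsilon b)^2-\eta^2/2$.*

*Proof* Every band satisfies $|p(t)-p(t_a)|\le\eta/8$ and $|h^2p|\le\varepsilon^3U^3=o(\eta^2)$.

1. Some band satisfies $|y-p(t_a)|\le h-\eta/4$. Indeed, if $y$ is within $3\eta/4$ of $\varepsilon b$ for some $b\in\{0,\dots,U\}$, take the band of a line through $(a,b)$, or the band $p=0$ when $b=0$. Otherwise take the band of the third kind whose center is nearest to $y$. For the chosen band, $|y-p(t)|\le h-\eta/8$. Hence $h^2-(y-p(t))^2\ge\eta^2/8$, and (4) gives the claim.

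2. Put $y=\varepsilon b$. For a band of the first two kinds, $|y-p(t_a)|\ge\varepsilon/U=2\eta$. For a band of the third kind, $|y-p(t_a)|\ge\varepsilon/2$. In all cases $|y-p(t_a)|\ge h+\eta/2$, and so $|y-p(t)|\ge h+3\eta/8$. Hence $(y-p(t))^2-h^2\ge3\eta^2/4$, and (4) gives the claim. □

Define
$$G(s)=1+2gs-cs^2,\qquad Y(s)=gs-\frac{\kappa s^2}{1+s}.$$
The weighted distance from $x_0$ to the query leaf of column $a$ is
$$(4+s)(D-cs)=\Lambda+G(s).\tag{6}$$
Since $c+2\kappa=1-2g$, the weighted distance from coordinate $y$ to a sweep leaf of column $a$ is
$$S(s,y)=(1+s)\bigl(1-(1-4g)s-2y\bigr)=G(s)+2(1+s)\bigl(Y(s)-y\bigr).\tag{7}$$
Direct expansion also gives
$$(1+Y(s))^2-G(s)=\frac{2\kappa(1-g)s^3}{1+s}+\frac{\kappa^2s^4}{(1+s)^2}.$$
In particular,
$$s^3/3\le(1+Y(s))^2-G(s)\le s^3\qquad(0\le s\le u).\tag{8}$$

**Lemma 6.3**

1. *If the grid is covered, then $f(x,t)\ge G(t-t_a)$ for all $x\in T$, all $t\in[l,u]$ and all columns $a$.*
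2. *If $(a,b)$ lies on no line, then $f(z_b,t)\le G(t-t_a)-\eta^2/8$ for some $t\in[l,u]$.*

*Proof* 1. Put $s=t-t_a$, and let $y$ be the coordinate of the point of $\Pi$ nearest to $x$. Of two identical leaves attached to $\Pi$, at least one is reached from $x$ through this point. Hence
$$f(x,t)\ge\max\{B(t,y),S(s,y)\}.$$
If $s<0$, then $G(s)<1\le B(t,y)$. If $s\ge0$ and $y\le Y(s)$, then $S(s,y)\ge G(s)$ by (7).

In the remaining case, $s\ge0$ and $y>Y(s)>-1$. Then (8) gives $G(s)\le(1+y)^2-s^3/3$. If $s\le U^{-5}$, Lemma 6.2 yields $B(t,y)\ge G(s)$. If $s>U^{-5}$, then $s^3/3\ge U^{-22}\ge y^2$, and so $G(s)\le1+2y\le B(t,y)$ by (5).

2. Put $y=\varepsilon b$. We have $Y(0)=0$ and $Y(2U^{-9})\ge2U^{-11}-U^{-18}>\varepsilon U$. Therefore some $s\in(0,2U^{-9})$ satisfies $Y(s)=y-\eta^2/16$. Take $t=t_a+s$. Since $s^3\le8U^{-27}=o(\eta^2)$, inequality (8) gives
$$G(s)\ge(1+y)^2-\eta^2/4\ge1+\eta^2/8.\tag{9}$$

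We check the weighted distance from $z_b$ to every vertex.

- For band leaves it is at most $G(s)-\eta^2/4$, by Lemma 6.2 and (9).
- For the sweep leaves of column $a$ it is at most $G(s)-\eta^2/8$, by (7).
- For another column $a'$, the offset $s'=t-t_{a'}$ satisfies $s'<0$ or $s'\ge8g$. Thus $S(s',y)\le1+s'\bigl(4g-(1-4g)s'\bigr)\le1$.
- Since $0\le t\le u$, the value is $\frac12+o(1)$ for query leaves and $o(1)$ for guards. It is less than $1$ for spine vertices.

By (9), all these values are at most $G(s)-\eta^2/8$. □

Let $H$ be the component of $T-x_0$ that contains $\Pi$.

**Lemma 6.4** *The following holds for both the vertex and the absolute regret problem. If the grid is covered, then the optimal value is at most $\Lambda$ and no optimal location lies in $H$. Otherwise, the optimal value exceeds $\Lambda$ and every optimal location lies in $H$.*

*Proof* Write $F(x)=\max_{v\in V}F_v(x)$, where
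$$F_v(x)=\max_t\bigl(w_v(t)d^t(x,v)-f_X^*(t)\bigr).$$
Let $w(t)\le\Lambda$ be the weight of a guard. Every point of $T$ is at distance at least $3$ from one of the two guards, so $f_X^*(t)\ge3w(t)$. For a guard $v$, this gives $F_v(x_0)\le\max_t(4w(t)-3w(t))=\Lambda$. Band leaves, sweep leaves and spine vertices have weighted distance at most $4$ from $x_0$. Hence
$$F_v(x_0)\le\Lambda\quad\text{for every vertex $v$ that is not a query leaf.}\tag{10}$$

At time $l$, the guards have weighted distance $3\Lambda$ from $x_{-1}$, and all other vertices have weighted distance at most $14<3\Lambda$ from it. Thus $f_X^*(l)=3\Lambda$. Every point of $H$ is at distance more than $4$ from the guards. Therefore
$$F(x)>\Lambda\qquad(x\in H\cap X).\tag{11}$$

Suppose that the grid is covered. By (6), (10) and Lemma 6.3, $F(x_0)\le\Lambda$. Together with (11), this proves the first claim.

Suppose that the grid is not covered. Since $z_b\in X$, equation (6) and Lemma 6.3 give $F(x_0)\ge\Lambda+\eta^2/8$. By (10), the value $F(x_0)$ is attained by a query leaf. Every path from a point outside $H$ to this leaf contains $x_0$, so $F(x)\ge F(x_0)$ for $x\notin H$.

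Now move from $x_0$ to $x_1$. For each vertex $v\in H$, the value $F_v$ strictly decreases, because $w_v$ is positive on $[l,u]$. For each vertex $v\notin H$, (10) gives $F_v(x_1)\le\Lambda+7\eta^2/100<F(x_0)$. Thus $F(x_1)<F(x_0)$, and every optimal location lies in $H$. By (11), the optimal value exceeds $\Lambda$. □

For an instance with $M$ lines, the tree has $n=\Theta(U+M)$ vertices. Its coefficients are rationals of absolute value $U^{O(1)}$ with a common denominator $U^{O(1)}$. Rescaling time, all weights and all lengths makes the data integers with $O(\log n)$ bits. This only multiplies the regret by a positive constant.

**Theorem 6.5** *Let $0<\delta\le1$. Suppose that a word RAM algorithm solves the vertex or the absolute minmax regret problem in $O(n^{2-\delta})$ time on caterpillars with positive weights and integer data of $O(\log n)$ bits. Then the satisfiability of CNF formulas with $N$ variables and $m=2^{o(N/\log N)}$ clauses of arbitrary width can be decided in $2^{(1-\delta/2)N+o(N)}$ time.*

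*Proof* Put $\zeta=1-\delta/2\ge\frac12$ and $k=\lceil2\log_2(m+N)\rceil$, so that $k\log N=o(N)$. By Lemmas 6.1 and 6.4, a formula with $N'\le N$ variables and at most $m$ clauses of width at most $k$ reduces to a tree with $2^{N'/2+o(N)}$ vertices. It can therefore be decided in $2^{\zeta N'+o(N)}$ time.

For arbitrary width we use the branching of Schuler (2005). Delete tautological clauses and repeated literals. While some clause has more than $k$ literals, choose $k$ of them and branch. In the first branch, replace the clause by these $k$ literals. In the second, set all of them to false. The formula is satisfiable exactly when one of the two branches is.

A path of the branching tree has at most $m$ steps of the first kind. Hence at most $\binom{m+j}{j}\le(m+N)^j$ leaves are reached by exactly $j$ steps of the second kind. Each of them has at most $N-jk$ variables and width at most $k$. Since $2^{\zeta k}\ge m+N$, the total time is
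$$\sum_{0\le j\le N/k}(m+N)^j\,2^{\zeta(N-jk)+o(N)}\le2^{\zeta N+o(N)}.\qquad\square$$

## 7 Conclusion

We solved the dynamic minmax regret 1-center problem on trees in $O(n^2\log n)$ time for vertex locations and, under (A), in $O(n^22^{\alpha(n)}\log n)$ time for absolute locations. The corresponding minmax problems take $O(n\log n)$ time, with the same assumption in the absolute case. By Theorem 6.5, the exponent 2 for the regret problems is optimal unless CNF formulas of unbounded width admit an exponential speedup over exhaustive search. This lower bound is conditional, and it does not exclude the removal of logarithmic factors.

The reduction uses a caterpillar on which both weights and lengths vary. It leaves open the complexity on paths and on trees with constant edge lengths. The absolute problems without (A) contain an obnoxious location problem and are not covered by our algorithms.
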